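# Approximation Rates and a Sharp Tail Threshold for the Trainable Activations of Residual Kolmogorov–Arnold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual Kolmogorov–Arnold networks (Res-KANs) of Kratsios, Kim and Furuya train each activation function by mixing cardinal B-splines of different degrees, with no shifts and no grid refinement. We ask which functions such a mixture can approximate as its maximal degree $I$ grows. On bounded intervals it attains the optimal rate $I^{-(s-\alpha)}$ for $B^s_{p,q}$ targets in the $B^\alpha_{p,q}$ norm. On the half-line the answer depends on the tail of the weight, and it changes at the scale $\exp(-x\log\log x)$. There is a constant $\gamma_\star\in[\pi,\pi e^4]$, common to all the $L^p$ and Besov norms, such that the mixtures are dense for the weight $(\gamma/\log x)^x$ when $\gamma<\gamma_\star$, while their closure has infinite codimension when $\gamma>\gamma_\star$. For $\gamma>\pi e^4$ and for all heavier tails, every limit of at most exponential growth is piecewise analytic with knots at the integers. Thus a Gaussian pre-activation allows every activation on the positive axis to be approximated, while a Laplace pre-activation allows none of ReLU, tanh, SiLU or GELU.

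## 1 Introduction

Kolmogorov–Arnold networks (KANs) [2] replace the fixed nonlinearity of a multilayer perceptron by a trainable spline. Usually that spline has a fixed degree and gains flexibility through a finer grid, so classical spline theory describes what it can become. The Res-KANs of Kratsios, Kim and Furuya [1] are built differently. Their activation is

$$\sigma_{\beta:I}=\sum_{k=0}^I\beta_k\,\mathcal N_k ,$$

where $\mathcal N_k$ is the cardinal B-spline of degree $k$ with knots $0,\dots,k+1$. Each degree contributes one function, and the only way to enrich the activation is to raise the *adaptivity parameter* $I$.

The approximation theory in [1] keeps $I$ fixed and widens the network. It leaves open a basic question about the activation itself: *as $I\to\infty$, can $\sigma_{\beta:I}$ approximate every activation function?*

**Why Do Tails Enter the Question?** A neuron evaluates its activation at a random pre-activation $Z$. The natural error is therefore $\mathbb E|f(Z)-\sigma_{\beta:I}(Z)|^p$, or a weighted Besov norm when derivatives matter. On $[0,1]$ the mixture is the polynomial $\sum_k\beta_kx^k/k!$, and this polynomial dictates all the other pieces. Fitting $f$ near the origin may produce very large values far away, and the tail of $Z$ decides whether they can be tolerated.

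**Contribution:** We locate the critical tail (Theorem 1). In particular, for the weight $(\log(e+x))^{-\kappa x}$ the mixtures are dense if and only if $\kappa\ge1$. For heavier tails we show that the limits are rigid, and that no standard activation is among them (Theorem 2). Finally, on bounded intervals, mixing degrees is as efficient as any linear scheme with the same number of parameters (Theorem 3).

### 1.1 Related Works

The approximation guarantees for KANs in [1, 2, 3] and the universality criteria in [4] concern bounded domains, and they enlarge the network or its grid. The asymptotics of a single B-spline of high degree are classical; see, e.g., [5]. We know of no earlier description of the closed span of the B-splines of all degrees in weighted spaces.

Our question is the analogue of Bernstein's weighted approximation problem [6, 7], with $\mathcal N_k$ in place of $x^k/k!$. The two sequences agree on $[0,1)$, but their thresholds are far apart: on the half-line, polynomials are already dense for the weight $e^{-\sqrt x}$.

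Since the $\mathcal N_k$ are the convolution powers of $\mathbf 1_{[0,1)}$, the closest earlier work is on generators of convolution algebras. Newman, Schwartz and Shapiro [8] studied $L^1(0,\infty)$, and Ginsberg and Newman [9] studied radical algebras. A generator of $L^1(0,\infty)$ must have an injective Laplace transform. This classical obstruction rules out density in our problem whenever the weight is bounded below by an exponential. It says nothing about faster decay, because evaluation of the Laplace transform is then discontinuous at every point. Theorem 1 shows that density still fails for a range of such weights, and it identifies where that range ends.

Three known ideas enter the proofs. The iteration in Lemma 2 is modelled on Domar's proof of the log-log theorem [10]. The contour in Lemma 4 is the one used for Mittag-Leffler's entire function bounded outside a half-strip [11, Part III]. Lemma 3 describes two roots of an equation through their difference, as is done for the Lambert function in [12].

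**Organization.** Section 2 fixes notation, and Section 3 states the results and discusses their implications. Appendices A, B and C prove Theorems 1, 2 and 3, respectively.

## 2 Background

We write $\mathrm i$ for the imaginary unit, $\operatorname{Log}$ for the principal logarithm, and $\Pi_\xi=\{z:\operatorname{Re}z>\xi\}$. The Laplace transform is $\mathcal Lf(z)=\int_0^\infty f(x)e^{-zx}dx$, and $\nabla f=f-f(\cdot-1)$.

### 2.1 Cardinal B-Splines

Let $\mathcal N_0=\mathbf 1_{[0,1)}$ and $\mathcal N_{k+1}=\mathcal N_k*\mathcal N_0$. Then $\mathcal N_k$ is supported on $[0,k+1]$, belongs to $C^{k-1}(\mathbb R)$ for $k\geq 1$, and satisfies

$$\mathcal N_k(x)=\frac1{k!}\sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}(x-j)_+^k,\qquad \mathcal L\mathcal N_k=\varphi^{k+1},\qquad \varphi(z)=\frac{1-e^{-z}}{z}. \tag{1}$$

We put $\psi=1/\varphi$, which is holomorphic on $\Pi_0$. For $P$ smooth on $(0,\infty)$, define

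$$E_jP(y)=\frac{(-1)^j}{j!}\,y^{j-1}\frac{d^j}{dy^j}\big(yP(y)\big),\qquad UP(x)=\sum_{0\le j<x}E_jP(x-j). \tag{2}$$

Here $E_0$ is the identity, and $E_j$ is the polynomial in $y\frac{d}{dy}$ that multiplies $y^k$ by $(-1)^j\binom{k+1}j$. Hence $U(y^k/k!)=\mathcal N_k$ almost everywhere. In other words, $U$ rebuilds a mixture from its first polynomial piece.

### 2.2 The Res-KAN Activations

To ensure smoothness, [1, Definition 1] sets $\beta_k=0$ for $k<\lceil\alpha\rceil$. We allow any lower cutoff $r\ge\lceil\alpha\rceil$ and write

$$\mathcal A_{r,I}=\operatorname{span}\{\mathcal N_r,\dots,\mathcal N_I\},\qquad \mathcal A_r=\bigcup_{I\ge r}\mathcal A_{r,I}.$$

These functions vanish on $(-\infty,0)$, and so will our targets. The dictionary in [1] also contains $\operatorname{ReLU}$ and $\operatorname{ReLU}^2$, which we discuss in Section 3.1.

### 2.3 Weighted Besov Spaces

Throughout, $1\le p,q<\infty$. For an open interval $J$ and an integer $m>\alpha>0$, the norm of $B^\alpha_{p,q}(J)$ is

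$$\|f\|_{L^p(J)}+\Big(\int_0^\infty\big(t^{-\alpha}\omega_m(f,t)_p\big)^q\,\frac{dt}t\Big)^{1/q},$$

where $\omega_m$ is the $m$-th modulus of smoothness. We use the following standard facts [13]. Translation is continuous in $B^\alpha_{p,q}(\mathbb R)$, test functions are multipliers, and $\mathcal N_k\in B^\alpha_{p,q}(\mathbb R)$ for $\alpha<k+1/p$. Moreover,

$$\|f\|_{B^\alpha_{p,q}(J)}\lesssim\|f\|_{L^p(J)}^{1-\alpha/m}\,\|f\|_{W^{m,p}(J)}^{\alpha/m}. \tag{3}$$

**Definition 1 (Weighted Spaces).** A *weight* is a smooth function $w:[0,\infty)\to(0,\infty)$ such that each derivative of $\log w$ grows at most polynomially. Let $X$ be either $B^\alpha_{p,q}(\mathbb R)$ or $L^p(\mathbb R)$, with $\alpha=0$ in the latter case. The Banach space $X_w$ consists of the real functions $f$ that vanish on $(-\infty,0)$ and have $\|f\|_{X_w}=\|wf\|_X<\infty$.

We have $\mathcal A_r\subset X_w$ for $r\ge\lceil\alpha\rceil$. Translating $wf$ to the right, mollifying and cutting off shows that $C_c^\infty(0,\infty)$ is dense in $X_w$.

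**Definition 2 (Tail Indices and Annihilators).** For a function $g$ on $[0,\infty)$, let

$$\overline\gamma(g)=\limsup_{x\to\infty}|g(x)|^{1/x}\log x,\qquad \underline\gamma(g)=\liminf_{x\to\infty}|g(x)|^{1/x}\log x .$$

An *annihilator* is a continuous $g:[0,\infty)\to\mathbb R$, not identically zero, with $\int_0^\infty g\,\mathcal N_k=0$ for every $k\ge0$. We let $\gamma_\star$ be the infimum of $\overline\gamma(g)$ over all annihilators.

Both indices of $(\gamma/\log(e+x))^x$ equal $\gamma$. They equal $0$ for a Gaussian and $\infty$ for an exponential.

## 3 Main Results

Our first result says when the trainable activation is universal.

**Theorem 1 (The Tail Threshold).** *We have $\pi\le\gamma_\star\le\pi e^4$. Let $w$ and $X$ be as in Definition 1, and let $r\ge\lceil\alpha\rceil$.*

1. *If $\overline\gamma(w)<\gamma_\star$, then $\mathcal A_r$ is dense in $X_w$.*
2. *If $\underline\gamma(w)>\gamma_\star$, then the closure of $\mathcal A_r$ has infinite codimension in $X_w$.*

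*In particular, for $w(x)=(\log(e+x))^{-\kappa x}$, the space $\mathcal A_r$ is dense in $X_w$ if and only if $\kappa\ge1$.*

*Proof.* See Appendix A. ∎

Informally, the iterated logarithm arises as follows. If $\varphi(z)=\varphi(z')$, then $e^{-zx}-e^{-z'x}$ is orthogonal to every $\mathcal N_k$. Such pairs exist with real parts near any large $\xi$, but only at heights of order $e^\xi$ or more. Moving an annihilator out to these pairs gains the decay $e^{-\xi x}$ and costs a factor doubly exponential in $e^\xi$. The two effects balance at $\xi\approx\log\log x$.

When density fails, it is natural to ask what can still be approximated.

**Theorem 2 (Rigidity Under Heavier Tails).** *Let $w,X,r$ be as in Theorem 1, with $\underline\gamma(w)>\pi e^4$. Let $f\in X_w$ satisfy $e^{-cx}f\in L^2(0,\infty)$ for some $c\geq 0$. Consider the following statements.*

*(a) $f$ lies in the closure of $\mathcal A_r$ in $X_w$.*

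*(b) In some right half-plane, $\varphi(z)=\varphi(z')$ implies $\mathcal Lf(z)=\mathcal Lf(z')$.*

*(c) $f=UP$ almost everywhere, for some $P$ that is real-analytic on $(0,\infty)$.*

*Then (a) ⇒ (b) ⇒ (c). If $X=L^2(\mathbb R)$ and $w(x)^{1/x}\to0$, then (a) and (b) are equivalent.*

*In particular, (a) fails for every nonzero $f$ that is real-analytic near $x=1$, and for every nonzero $f$ that vanishes on a subinterval of $(0,1)$.*

*Proof.* See Appendix B. ∎

On a bounded interval there is no obstruction, and the rate is optimal.

**Theorem 3 (Approximation Rates on Bounded Intervals).** *Let $0<\alpha<s$, $r\ge\lceil\alpha\rceil$ and $R\in\mathbb N_+$. There is a constant $C$ such that, for every $f\in B^s_{p,q}(\mathbb R)$ vanishing on $(-\infty,0)$ and every $I\ge r$,*

$$\inf_{\sigma\in\mathcal A_{r,I}}\|f-\sigma\|_{B^\alpha_{p,q}(0,R)}\le C\,I^{-(s-\alpha)}\,\|f\|_{B^s_{p,q}(\mathbb R)} .$$

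*Proof.* See Appendix C. ∎

No spaces of dimension $O(I)$ achieve a better order, since the Kolmogorov widths of the embedding $B^s_{p,q}\hookrightarrow B^\alpha_{p,q}$ on $(R/2,R)$ have order $I^{-(s-\alpha)}$ [14]. The exponent does not depend on $R$, even though $U$ involves $R-1$ derivatives on $(0,R)$.

### 3.1 Implications: Gaussian vs. Exponential Pre-Activations

Suppose that $Z$ has density $w^p$ on $(0,\infty)$, and take $X=L^p(\mathbb R)$. If $Z$ is Gaussian, with any mean and variance, then tuning $\beta$ and $I$ approximates every $p$-integrable activation on the positive axis.

If $Z$ is a centred Laplace or a logistic variable, this fails. By Theorem 2, the restrictions to $(0,\infty)$ of $\operatorname{ReLU}$, $\operatorname{ReLU}^2$, the sigmoid, tanh, softplus, SiLU and GELU each stay at a positive distance from $\mathcal A_0$. Adjoining $\operatorname{ReLU}$ and $\operatorname{ReLU}^2$, as in [1], therefore enlarges the closure. By Theorem 1, however, no finite enlargement of the dictionary restores density.

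These statements concern one activation with the law of its input held fixed. They do not contradict the universality of whole networks, whose inner weights can rescale and shift that input.

Theorem 1 also has two classical readings.

- **Sums of uniform variables.** Let $S_n$ be a sum of $n$ independent uniform variables on $[0,1]$. A continuous $g$ on $[0,\infty)$ with $g(x)=O((3/\log x)^x)$ is determined by the numbers $\mathbb E\,g(S_n)$, $n\ge1$. This becomes false when $3$ is replaced by $200$.
- **Radical Banach algebras.** For $\kappa>0$, the space $L^1$ with weight $(\log(e+x))^{-\kappa x}$ is a radical convolution algebra. It is generated by $\mathbf 1_{[0,1)}$ exactly when $\kappa\ge1$.

## 4 Conclusion

Mixing B-spline degrees is an optimal linear scheme on every bounded interval. On the half-line its universality is governed by a threshold at the tail $\exp(-x\log\log x)$, and the critical constant does not depend on the norm or on the smoothness constraint. We have not determined the exact value of $\gamma_\star$, nor what happens for weights of index exactly $\gamma_\star$. We also do not know whether Theorem 2 extends to all weights with $\underline\gamma(w)>\gamma_\star$.

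## Appendix A. Proof of the Tail Threshold

We bound $\gamma_\star$ from below, then from above, and then pass from annihilators to density.

### A.1 Annihilators Cannot Decay Too Fast

In this subsection $g$ is an annihilator with $\overline\gamma(g)<\infty$. Set

$$M(z)=\int_0^\infty g(x)e^{zx}dx,\qquad M_1(z)=\frac{M(z)-M(0)}z,\qquad m(\xi)=\int_0^\infty(1+x)|g(x)|e^{\xi x}dx .$$

The functions $M$ and $M_1$ are entire. For $\xi\ge0$, both are bounded by $m(\xi)$ on $\{\operatorname{Re}z\le\xi\}$. Orthogonality to the B-splines extends this bound to most of the plane.

**Lemma 1 (Large Values Lie in Thin Wedges).** *Fix $\eta\in(0,1)$. For all sufficiently large $\xi$, the inequality $|M_1(z)|>m(\xi)$ implies*

$$|z|>e^\xi/6\qquad\text{and}\qquad 0<\operatorname{Re}z-\xi<(1+\eta)|z|e^{-\xi}.$$

*Proof.* **Step 1 – A Single Residue.** Let $1\le\xi<\operatorname{Re}z$ and $\lambda=\psi(z)$. Since $z=\lambda(1-e^{-z})$, we have

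$$\zeta\big(1-\lambda\varphi(\zeta)\big)=(\zeta-z)\big(1-\lambda D(\zeta)\big),\qquad D(\zeta)=\int_0^1e^{-(1-t)\zeta-tz}\,dt .$$

We claim that if $|\lambda D(\zeta)|\le\vartheta<1$ whenever $\operatorname{Re}\zeta\ge\xi$, then

$$|M(z)|\le\frac{16\,|z|\,m(\xi)}{(1-\vartheta)\sqrt{\xi(\operatorname{Re}z-\xi)}} . \tag{4}$$

Consider

$$\Phi(\zeta)=\frac{\varphi(\zeta)^2M(\zeta)}{1-\lambda\varphi(\zeta)}=\frac{\zeta\varphi(\zeta)^2M(\zeta)}{(\zeta-z)(1-\lambda D(\zeta))}.$$

On a line $\operatorname{Re}\zeta=\xi'>\max\{2|\lambda|,\operatorname{Re}z\}$ we have $|\lambda\varphi|\le2|\lambda|/\xi'<1$. The geometric series, Laplace inversion in (1) and Fubini's theorem give

$$\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=\xi'}\Phi\,d\zeta=\sum_{k\ge0}\lambda^k\int_0^\infty g\,\mathcal N_{k+1}=0 .$$

In the strip $\xi\le\operatorname{Re}\zeta\le\xi'$, the function $\Phi$ is $O(|\zeta|^{-2})$ at infinity, and its only possible pole is $z$. The residue there has modulus

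$$\frac{|1-e^{-z}|^2\,|M(z)|}{|z|\,|1-\lambda D(z)|}\ge\frac{|M(z)|}{8|z|}.$$

Move the contour to $\operatorname{Re}\zeta=\xi$. Using $|\zeta\varphi(\zeta)^2|\le4/|\zeta|$ and the Cauchy–Schwarz inequality, we obtain

$$\frac{|M(z)|}{8|z|}\le\frac{4m(\xi)}{2\pi(1-\vartheta)}\int_{\operatorname{Re}\zeta=\xi}\frac{|d\zeta|}{|\zeta||\zeta-z|}\le\frac{2m(\xi)}{(1-\vartheta)\sqrt{\xi(\operatorname{Re}z-\xi)}} .$$

This is (4).

**Step 2 – Two Choices of Line.** Let $\xi$ be large and $|M_1(z)|>m(\xi)$. Then $\operatorname{Re}z>\xi$, so $|\lambda|\le|z|/(1-e^{-\xi})$. If the conclusion fails, one of two cases occurs.

- Suppose $|z|\le e^\xi/6$. For $\operatorname{Re}\zeta\ge\xi-1$ we have $|D(\zeta)|\le e^{1-\xi}$, and so $|\lambda D(\zeta)|\le1/2$. Apply (4) with $\xi-1$ in place of $\xi$.
- Suppose $\operatorname{Re}z-\xi\ge(1+\eta)|z|e^{-\xi}>1/6$. For $\operatorname{Re}\zeta\ge\xi$ we have $|D(\zeta)|\le e^{-\xi}/(\operatorname{Re}z-\xi)$, and so $|\lambda D(\zeta)|\le(1+\eta/2)^{-1}$. Apply (4) as stated.

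In both cases $|M(z)|\le C_\eta\,\xi^{-1/2}|z|\,m(\xi)$. Since $|z|>\xi$, this gives $|M_1(z)|\le(C_\eta\xi^{-1/2}+\xi^{-1})m(\xi)$, a contradiction for large $\xi$. ∎

**Lemma 2 (Uniqueness).** *Every annihilator satisfies $\overline\gamma(g)\ge\pi$.*

*Proof.* Suppose that $\overline\gamma(g)<\gamma_0<\gamma_1<\gamma<\pi$, and fix $\eta\in(0,1)$ with $(1+\eta)^3\gamma<\pi$.

**Step 1 – Growth of $m$.** For large $x$ we have $(1+x)|g(x)|\le(\gamma_0/\log x)^x$. Let $\xi$ be large and $x_1=\exp(\gamma_1e^\xi)$. For $x\ge x_1$, the integrand defining $m(\xi)$ is at most $(\gamma_0/\gamma_1)^x$. Thus $m(\xi)\le C+m(0)e^{\xi x_1}$, and so $\log m(\xi)\le\exp(\gamma e^\xi)$ for large $\xi$.

Put $u=\log|M_1|$ and $\xi_h=\log(h/\gamma)$. For all large $h$, Lemma 1 gives

$$u(z)>e^h\quad\Longrightarrow\quad|z|>\frac h{6\gamma}\quad\text{and}\quad0<\operatorname{Re}z-\xi_h<\frac{(1+\eta)\gamma|z|}h . \tag{5}$$

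The function $M$ is not identically zero and tends to $0$ along the negative axis, so it is not affine. Hence $M_1$ is nonconstant, and

$$\varrho(h)=\min\{|z|:u(z)\ge e^{h+1}\}$$

is finite. By (5), $\varrho(h)>h/(6\gamma)$ for large $h$. We contradict this by showing that $\varrho$ grows sublinearly.

**Step 2 – The Maximum Principle in a Rectangle.** Let $c_\eta=\cos\frac{\pi}{2(1+\eta)}$ and $B=\log(4/c_\eta)$. By the choice of $\eta$, we can fix $A$ so large that

$$\nu=\frac{(1+\eta)^2\gamma}{A}\Big(1+\frac{(1+\eta)(A+B)}\pi\Big)<1 .$$

Let $h$ be large, and let $z_0$ attain the minimum $\varrho=\varrho(h)$. Define

$$b=\frac{(1+\eta)^2\gamma\varrho}h,\qquad\omega=\frac\pi{(1+\eta)b},\qquad\ell=\frac{A+B}\omega,$$

$$\mathcal R=\{z:\ \xi_h\le\operatorname{Re}z\le\xi_h+b,\ \ |\operatorname{Im}(z-z_0)|\le\ell\}.$$

By (5), $z_0\in\mathcal R$. Every $z\in\mathcal R$ therefore satisfies

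$$|z|\le\varrho+b+\ell=(1+\nu A/h)\varrho\le(1+\eta)\varrho .$$

So (5) gives $u\le e^h$ on both vertical sides of $\mathcal R$. The harmonic function

$$v(z)=\cos\big(\omega(\operatorname{Re}z-\xi_h-b/2)\big)\cosh\big(\omega\operatorname{Im}(z-z_0)\big)$$

is positive on $\mathcal R$ and has $v(z_0)\le1$. On the horizontal sides it is at least $c_\eta e^{A+B}/2=2e^A$.

If $u\le e^{h+A+1}$ held throughout $\mathcal R$, then $u\le e^h+\frac12e^{h+1}v$ would hold on $\partial\mathcal R$, and hence at $z_0$, since $u$ is subharmonic. This would give $e\le1+e/2$, which is false. Therefore

$$\varrho(h+A)\le(1+\nu A/h)\,\varrho(h).$$

Iterating from a large $h_0$ yields $\varrho(h_0+jA)=O(j^\nu)$ as $j\to\infty$. Since $\nu<1$, this contradicts Step 1. ∎

### A.2 Annihilators at the Critical Scale

Let

$$\Omega=\{z:\ \operatorname{Re}z>1,\ \ |\operatorname{Im}z|>12(e^{\operatorname{Re}z}+1)\}.$$

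The intersection of $\Omega$ with any $\Pi_\xi$ consists of two convex components, an upper and a lower one. On $\Omega$ we have $|\varphi(-z)|=|e^z-1|/|z|<1/12$.

**Lemma 3 (A Symmetry of $\varphi$).** *If $z,\delta$ and $z+\delta$ are nonzero, then*

$$\varphi(z+\delta)=\varphi(z)\iff\varphi(\delta)=\varphi(-z). \tag{6}$$

*There is a holomorphic function $\Delta$ on $\{|v|<1/12\}$ such that*

$$\varphi(\Delta(v))=v,\qquad|\Delta(v)-2\pi\mathrm i|<1,\qquad\operatorname{Re}\Delta(v)>-\tfrac12,$$

*and $\Delta(\varphi(\delta))=\delta$ for $\delta$ near $\delta_1=2\pi\mathrm i+\frac14$. Consequently, the holomorphic map $T(z)=z+\Delta(\varphi(-z))$ satisfies, for $z\in\Omega$,*

$$\varphi(T(z))=\varphi(z),\qquad T(z)\ne z,\qquad\operatorname{Re}T(z)>\operatorname{Re}z-\tfrac12 .$$

*Proof.* The equivalence (6) follows from the identity

$$(z+\delta)\big(\varphi(z+\delta)-\varphi(z)\big)=\delta e^{-z}\big(\varphi(\delta)-\varphi(-z)\big).$$

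On $|y|\le1-e^{-1}$ we have $|\operatorname{Log}(1-y)|\le1$, and $(2\pi+1)/12<1-e^{-1}$. By Rouché's theorem, for $|v|<1/12$ the equation

$$y=v\big(2\pi\mathrm i-\operatorname{Log}(1-y)\big)$$

has exactly one root $y(v)$ in $|y|<1-e^{-1}$. This root is simple, so it is holomorphic in $v$.

Put $\Delta(v)=2\pi\mathrm i-\operatorname{Log}(1-y(v))$. Then $1-e^{-\Delta}=y=v\Delta$, $|\Delta-2\pi\mathrm i|<1$, and $\operatorname{Re}\Delta>-\log(2-e^{-1})>-\frac12$. Finally, $|\varphi(\delta_1)|<1/25$. For $\delta$ near $\delta_1$ and $v=\varphi(\delta)$, the number $1-e^{-\delta}$ is a root in the disc, so it equals $y(v)$ and $\Delta(v)=\delta$. ∎

Fix a sign, and define

$$\chi(\tau)=\pm\mathrm i\tau+\operatorname{Log}\tau-3,\qquad S_t=\{\tau:\operatorname{Re}\tau\ge t,\ |\operatorname{Im}\tau|\le\tfrac12\}.$$

On $S_t$ we have $\big|\operatorname{Re}\chi(\tau)-\log|\tau|+3\big|\le\frac12$, and $\pm\operatorname{Im}\chi(\tau)/|\tau|\to1$ as $\tau\to\infty$. Since $e^{5/2}>12$, for all large $t_0$ the map $\chi$ sends $S_{t_0}$ into the upper or lower component of $\Omega$, according to the sign. For $\tau\in S_{t_0}$ and $x\ge0$, set

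$$a_\tau(x)=e^{-T(\chi(\tau))x}-e^{-\chi(\tau)x}.$$

This is holomorphic in $\tau$. By (1) and Lemma 3,

$$a_\tau\not\equiv0,\qquad\int_0^\infty a_\tau\,\mathcal N_k=0\quad(k\ge0),\qquad|a_\tau(x)|\le2\Big(\frac{e^4}{\operatorname{Re}\tau}\Big)^x . \tag{7}$$

**Lemma 4 (Accelerating the Decay).** *Let $\tau_0>t_0$, $\kappa\in(\pi,3\pi)$ and $\varepsilon>0$. There is a continuous $g:[0,\infty)\to\mathbb C$, orthogonal to every $\mathcal N_k$, such that*

$$\overline\gamma(g)\le\kappa e^4\qquad\text{and}\qquad|g(x)-a_{\tau_0}(x)|\le\varepsilon\,(e^4/t_0)^x\quad(x\ge0).$$

*In particular, $\gamma_\star\le\pi e^4$.*

*Proof.* For $A\ge1$ and $t\ge t_0$ with $t\ne\tau_0$, orient $\partial S_t$ positively and define

$$J_t(x)=\int_{\partial S_t}K_A(\tau)\,a_\tau(x)\,d\tau,\qquad K_A(\tau)=\frac{\exp\big(A(e^{\kappa\tau}-e^{\kappa\tau_0})\big)}{2\pi\mathrm i\,(\tau_0-\tau)} .$$

On the horizontal sides, $\operatorname{Re}e^{\kappa\tau}=e^{\kappa\operatorname{Re}\tau}\cos(\kappa/2)$, and $\cos(\kappa/2)<0$. So $K_A$ is absolutely integrable on $\partial S_t$. By (7), $J_t$ is continuous and orthogonal to every $\mathcal N_k$.

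Any two of the contours differ by the boundary of a rectangle. By the residue theorem, $g=J_t$ is the same function for all $t>\tau_0$, and

$$g=a_{\tau_0}+J_{t_0}.$$

On $\partial S_{t_0}$ we have $\operatorname{Re}e^{\kappa\tau}<e^{\kappa\tau_0}$. By dominated convergence, $\int_{\partial S_{t_0}}|K_A|\,|d\tau|\to0$ as $A\to\infty$. In view of (7), fixing $A$ large gives the required bound on $g-a_{\tau_0}$.

For every $t\ge\tau_0+1$, the formula $g=J_t$ and (7) give

$$|g(x)|\le C\exp(Ae^{\kappa t})\,(e^4/t)^x,$$

with $C$ independent of $t$ and $x$. For large $x$, choose $t=\kappa^{-1}\log(x/\log x)$. Then $|g(x)|^{1/x}\log x\le(1+o(1))\kappa e^4$, as required.

For small $\varepsilon$ we have $g\not\equiv0$, so its real or imaginary part is an annihilator. Letting $\kappa\downarrow\pi$ gives $\gamma_\star\le\pi e^4$. ∎

### A.3 From Annihilators to Density

*Proof of Theorem 1.* Lemmata 2 and 4 give the bounds on $\gamma_\star$.

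**Step 1 – Density.** Assume $\overline\gamma(w)<\gamma_\star$, and let $\Lambda\in X_w^*$ vanish on $\mathcal A_r$. Put $k=r+2$. Then $\mathcal N_k\in C^{r+1}$, and $W^{r+1,p}(\mathbb R)\hookrightarrow X$. So $x\mapsto\mathcal N_k(\cdot-x)$ is continuous from $[0,\infty)$ to $X_w$. By the growth condition on the derivatives of $\log w$,

$$\|\mathcal N_k(\cdot-x)\|_{X_w}\le C(1+x)^C\max_{[x,x+k+1]}w .$$

Hence $g(x)=\Lambda(\mathcal N_k(\cdot-x))$ is continuous, and $\overline\gamma(g)\le\overline\gamma(w)<\gamma_\star$.

Let $h$ be a polynomially bounded measurable function supported in $[0,\infty)$. The same bound shows that $\mathcal N_k*h=\int_0^\infty h(x)\mathcal N_k(\cdot-x)\,dx$ converges as a Bochner integral in $X_w$. Thus

$$\Lambda(\mathcal N_k*h)=\int_0^\infty gh .$$

Taking $h=\mathcal N_j$ gives $\int g\,\mathcal N_j=\Lambda(\mathcal N_{k+j+1})=0$ for all $j\ge0$. By the definition of $\gamma_\star$, it follows that $g\equiv0$.

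Now let $\phi\in C_c^\infty(0,\infty)$, and take

$$h=\sum_{j\ge0}\binom{j+k}{k}\phi^{(k+1)}(\cdot-j).$$

This sum is locally finite and polynomially bounded. Since $\mathcal N_k*\phi^{(k+1)}=\nabla^{k+1}\phi$ and $\sum_j\binom{j+k}kt^j=(1-t)^{-k-1}$, we have $\mathcal N_k*h=\phi$. So $\Lambda(\phi)=0$ for all such $\phi$, and $\Lambda=0$. The Hahn–Banach theorem gives density.

**Step 2 – Infinite Codimension.** Assume $\underline\gamma(w)>\gamma_\star$, and choose an annihilator $g$ with $\overline\gamma(g)<\underline\gamma(w)$. Let $\mathsf Ah(x)=\int_x^{x+1}h$. Then

$$\int_0^\infty(\mathsf Ah)\,\mathcal N_k=\int_0^\infty h\,\mathcal N_{k+1},\qquad\overline\gamma(\mathsf Ah)\le\overline\gamma(h).$$

So every $\mathsf A^jg$ is orthogonal to $\mathcal A_0$, and $(\mathsf A^jg)/w$ decays exponentially. As $X\hookrightarrow L^p$, each $\mathsf A^jg$ defines a bounded functional on $X_w$.

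To see that these functionals are linearly independent, it suffices, after factoring polynomials, to show that $\mathsf A-\lambda$ is injective for every $\lambda\in\mathbb C$ on continuous functions that decay faster than every exponential. For such $h$ and all $\xi>0$,

$$\sup_{x\geq 0}e^{\xi x}|\mathsf Ah(x)|\le\xi^{-1}\sup_{x\geq 0}e^{\xi x}|h(x)| .$$

This settles $\lambda\ne0$. If $\mathsf Ah=0$, then $h$ is periodic and therefore zero.

Finally, both indices of $(\log(e+x))^{-\kappa x}$ equal $\infty$, $1$ or $0$, according as $\kappa<1$, $\kappa=1$ or $\kappa>1$. Since $1<\gamma_\star<\infty$, the last assertion follows. ∎

## Appendix B. Proof of Rigidity

*Proof of Theorem 2.* Put $\xi_0=c+1$ and $H=\mathcal Lf$. Then $e^{-\xi_0x}f$ is integrable, so $H$ is bounded and holomorphic on $\Pi_{\xi_0}$.

**Step 1 – Invariance Under $T$.** Assume (a). In Lemma 4, take $t_0\ge e^{\xi_0+5}$ and choose $\kappa$ with $\kappa e^4<\underline\gamma(w)$. The resulting $g$ defines a bounded functional on $X_w$ that vanishes on $\mathcal A_r$, so $\int fg=0$. Letting $\varepsilon\to0$ gives $\int fa_{\tau_0}=0$ for every $\tau_0>t_0$.

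Thus $H\circ T=H$ on the curve $\chi((t_0,\infty))$, for either sign. By the identity theorem,

$$H\circ T=H\qquad\text{on both components of }\Omega\cap\Pi_{\xi_0+1}. \tag{8}$$

**Step 2 – (a) Implies (b).** Let $z_0\ne z_0'$ lie in $\Pi_{\xi_0+14}$ and satisfy $\varphi(z_0)=\varphi(z_0')$. Label them so that $\delta_0=z_0'-z_0$ has $\operatorname{Re}\delta_0\ge0$. By (6), $\varphi(\delta_0)=\varphi(-z_0)\ne0$. We deform this pair into one covered by (8).

Move $\delta$ along the segments from $\delta_0$ to $\delta_0+1$ and from $\delta_0+1$ to $\delta_1$. In the product

$$\varphi(\delta)=e^{-\delta/2}\prod_{k\ge1}\Big(1+\frac{\delta^2}{4\pi^2k^2}\Big),$$

each factor in parentheses increases in modulus along the first segment. So $|\varphi(\delta)|\ge e^{-1/2}|\varphi(\delta_0)|$ there. On the second segment, $\operatorname{Re}\delta\ge\frac14$ and $|\delta|\le|\delta_0|+8$. Since $|\varphi(\delta_0)|\le\min\{1,2/|\delta_0|\}$, we get

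$$|\varphi(\delta)|\ge\frac{1-e^{-1/4}}{|\delta_0|+8}\ge\frac{|\varphi(\delta_0)|}{50}.$$

Along the whole path, $\delta$ and $1-e^{-\delta}$ are nonzero and have nonnegative real part. Hence the continuous logarithm $\zeta=\log(\varphi(\delta)/\varphi(\delta_0))$ that starts at $0$ satisfies

$$\operatorname{Re}\zeta\ge-4,\qquad|\operatorname{Im}\zeta|\le2\pi . \tag{9}$$

On $\Pi_4$, the function $L(z)=z-\operatorname{Log}z+\operatorname{Log}(1-e^{-z})$ satisfies $e^{L(z)}=\varphi(-z)$ and $|L'-1|\le\frac13$. In particular it is injective. By (9), the disc $|z-z_0-\zeta|\le|\zeta|/2$ lies in $\Pi_{\xi_0+4}$. The map $z\mapsto z-L(z)+L(z_0)+\zeta$ is a contraction of this disc into itself. Its fixed point is

$$z(\delta)=L^{-1}\big(L(z_0)+\zeta\big).$$

So $z(\delta)$ continues analytically along the path and stays in $\Pi_{\xi_0+4}$. It satisfies $z(\delta_0)=z_0$ and $\varphi(-z(\delta))=\varphi(\delta)$. The function

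$$H\big(z(\delta)+\delta\big)-H\big(z(\delta)\big) \tag{10}$$

therefore also continues analytically along the path.

Near the endpoint $\delta_1$ we have $|\varphi(-z)|<1/25$ for $z=z(\delta)$. This gives $|z|>25(e^{\operatorname{Re}z}-1)$, and so $z\in\Omega$. By Lemma 3, $z+\delta=T(z)$ there, and (10) vanishes identically by (8). Hence (10) vanishes at $\delta_0$ as well, which means $H(z_0')=H(z_0)$.

**Step 3 – Extension to a Wide Sector.** From now on, assume that (b) holds on $\Pi_{\xi_1}$, where $\xi_1\ge\xi_0$. Then $H=F\circ\psi$ for a bounded function $F$ on the open set $\psi(\Pi_{\xi_1})$. The function $F$ is continuous because $\psi$ is open. On a punctured neighbourhood of each point it is locally the composition of $H$ with an inverse branch of $\psi$. Hence $F$ is holomorphic.

Let $\epsilon=e^{-\xi_1}/10$. We claim that, for large $\lambda_0$,

$$\Sigma=\{\lambda:|\lambda|\ge\lambda_0,\ |\arg\lambda|\le\tfrac\pi2+\epsilon\}\subset\psi(\Pi_{\xi_1}).$$

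We must solve $z=\lambda(1-e^{-z})$ in $\Pi_{\xi_1}$. If $\operatorname{Re}\lambda\ge\epsilon|\lambda|$, Rouché's theorem gives a solution with $|z-\lambda|<1$.

Otherwise $|\operatorname{Re}\lambda|\le\epsilon|\lambda|$. Choose $k\in\mathbb Z$ such that $\mu=\lambda-2\pi\mathrm ik$ has $\epsilon|\lambda|\le|\mu|\le2\epsilon|\lambda|$. Then $z=2\pi\mathrm ik+y$ is a solution whenever

$$y=\operatorname{Log}(\lambda/\mu)-\operatorname{Log}(1-y/\mu).$$

As $|\lambda|\to\infty$, the first term on the right stays bounded while $\mu\to\infty$. Rouché's theorem thus gives a solution within distance $1$ of that term. It satisfies $\operatorname{Re}y\ge\log\frac1{2\epsilon}-1>\xi_1$, which proves the claim.

**Step 4 – (b) Implies (c).** Orient $\partial\Sigma$ upwards, and set

$$Q(y)=\frac1{2\pi\mathrm i}\int_{\partial\Sigma}F(\lambda)\lambda^{-2}e^{\lambda y}\,d\lambda .$$

On the sector $|\arg y|<\epsilon$, this function is holomorphic and $|Q(y)|\le Ce^{\lambda_0|y|}$. By Cauchy's formula, $\mathcal LQ(\lambda)=F(\lambda)\lambda^{-2}$ for real $\lambda>\lambda_0$.

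For $y>0$, Cauchy's estimate on the disc of radius $\epsilon y/2$ about $y$, and Taylor's formula for $yQ(y)$, give

$$|E_jQ(y)|\le C(2/\epsilon)^je^{2\lambda_0y},\qquad\sum_{j\ge0}t^jE_jQ(y)=(1-t)\,Q\big((1-t)y\big)\quad(|t|<\epsilon/2). \tag{11}$$

For large real $z$, take $t=e^{-z}$. Then

$$\mathcal L(UQ)(z)=\int_0^\infty e^{-zy}(1-t)Q\big((1-t)y\big)\,dy=\mathcal LQ(\psi(z))=H(z)\varphi(z)^2 .$$

Hence $UQ=f*\mathcal N_1$ almost everywhere.

The generating function in (11) is valid for $Q'$ and $Q''$ as well. Differentiating it gives $(E_jQ)'=E_j(Q')-E_{j-1}(Q')$, with $E_{-1}=0$, and likewise for $Q'$. So $(UQ)''=\nabla^2U(Q'')$ away from the integers. Also $(f*\mathcal N_1)''=\nabla^2f$. Since $\nabla$ is injective on functions vanishing on $(-\infty,0)$, we obtain $f=UP$ almost everywhere, with $P=Q''$.

**Step 5 – (b) Implies (a) in Mean Square.** Let $X=L^2(\mathbb R)$ and $w(x)^{1/x}\to0$. Since $\psi(z)=z/(1-e^{-z})$, we can choose $\xi>\xi_1$ so large that $\psi(\xi+\mathrm i\mathbb R)\subset\Sigma$. The set $K=\{0\}\cup\{1/\lambda:\lambda\in\Sigma\}$ is a closed circular sector. For $\eta>0$, the function

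$$v\mapsto F(1/v)\,v\,(v+\eta)^{-r-2}$$

extends continuously to $K$ and is holomorphic in its interior. As $K$ is compact with connected complement, Mergelyan's theorem [15, Theorem 20.5] gives polynomials $Q_n$ that converge to it uniformly on $K$. Therefore

$$\varphi^{r+1}Q_n(\varphi)\longrightarrow H\cdot\Big(\frac{\varphi}{\varphi+\eta}\Big)^{r+2}\qquad\text{in }L^2(\xi+\mathrm i\mathbb R).$$

On $K$ we have $|v/(v+\eta)|\le1/\cos\epsilon$. By dominated convergence, the right side tends to $H$ in the same norm as $\eta\to0$.

The left side is the Laplace transform of a complex linear combination of the $\mathcal N_k$ with $k\ge r$. Plancherel's theorem, the bound $w\le Ce^{-\xi x}$, and passage to real parts give (a).

**Step 6 – The Excluded Targets.** Suppose that $f=UP$ as in (c). Then $f=P$ on $(0,1)$, so $f$ cannot vanish on a subinterval of $(0,1)$ unless $P=0$.

On $(1,2)$ we have $f(x)=P(x)-(yP)'|_{y=x-1}$. If $f$ is analytic near $1$, it equals $P$ on both sides of $1$. Then $(yP)'=0$ for small $y>0$, so $P$ is a multiple of $1/y$. Integrability of $f$ near $0$ forces $P=0$. ∎

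## Appendix C. Proof of the Approximation Rate

We construct an entire function $G$ for which $UG$ is close to $f$, and then truncate its Taylor series.

*Proof of Theorem 3.* Bounded values of $I$ are handled by $\sigma=0$. We may therefore enlarge $r$ so that $r>\alpha$. Normalize $\|f\|_{B^s_{p,q}(\mathbb R)}=1$. The functions below depend on an integer $n\ge1$, and all constants are independent of $n$ and $f$. We call an entire function $G$, real on $\mathbb R$:

- *admissible* if $|G(z)|\le e^{Cn(1+|z|)}$ on $\mathbb C$;
- *controlled* if for each $k\ge0$ there is an $a$ with $\|(1+n|y|)^{-a}G^{(k)}\|_{L^p(\mathbb R)}\lesssim n^{k-s}$;
- *negligible* on an open interval if each of its derivatives, including the zeroth, is $O(n^{-a})$ for every $a$, uniformly on compact subsets.

Admissibility is preserved by sums, products, fixed translations and the operators $E_j$. Being controlled is preserved by $y\frac d{dy}$, and hence by each $E_j$.

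**Step 1 – Smoothing.** Let $\phi$ be a Schwartz function whose Fourier transform is even, nonnegative, compactly supported and equal to $1$ near $0$, with the normalization $\int\phi=1$. Put $G_0=f*(n\phi(n\,\cdot))$. This function has exponential type $O(n)$ and is $O(n)$ on $\mathbb R$, so it is admissible. The Littlewood–Paley description of Besov norms [13] gives

$$\|f-G_0\|_{B^\alpha_{p,q}(\mathbb R)}\lesssim n^{\alpha-s}. \tag{12}$$

Fix an integer $m>s$. Since $f$ vanishes on $(-\infty,0)$, it agrees on $(0,t)$ with its $m$-th backward difference of step $t$. So $\|f\|_{L^p(0,t)}\le\omega_m(f,t)_p\lesssim t^s$ for all $t>0$. Summing over $t=2^j/n$ gives

$$\|(1+n|y|)^{-s-1}f\|_{L^p(\mathbb R)}\lesssim n^{-s}.$$

Young's inequality and the bound $1+n|y'|\le(1+n|y|)(1+n|y-y'|)$ now show that $G_0$ is controlled.

**Step 2 – Cancelling the Later Pieces.** Let

$$\theta(y)=\Big(1-\frac{\phi(y)}{\phi(0)}\Big)^r\int_{-\infty}^y\phi,\qquad\theta_n=\theta(n\,\cdot).$$

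The function $\theta_n$ is admissible and is $O(y^r)$ at $0$. On each open half-line, $\theta-\mathbf 1_{(0,\infty)}$ and all its derivatives are bounded and decay faster than any power. By the Leibniz rule and the Sobolev embedding, every controlled $V$ therefore satisfies

$$\|(\mathbf 1_{(0,\infty)}-\theta_n)V\|_{W^{k,p}(\mathbb R\setminus\{0\})}\lesssim n^{k-s},\qquad\theta_nV\text{ is negligible on }(-\infty,0). \tag{13}$$

Put

$$G_1=\theta_nG_0,\qquad V_j=E_jG_1,\qquad G_2=-\sum_{j=1}^R(\theta_nV_j)(\cdot-j).$$

The functions $G_1$ and $V_j$ are controlled and are $O(y^r)$ at $0$. In particular, $\mathbf 1_{(0,\infty)}V_j$ belongs to $W^{r,p}$ across the origin. On $(0,R)$,

$$UG_1+G_2-G_0=(\theta_n-1)G_0+\sum_{j=1}^R\big((\mathbf 1_{(0,\infty)}-\theta_n)V_j\big)(\cdot-j).$$

By (13), $G_2$ is negligible on $(-\infty,1)$, and

$$\|UG_1+G_2-G_0\|_{W^{k,p}(0,R)}\lesssim n^{k-s}\qquad(0\le k\le r). \tag{14}$$

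**Step 3 – Inverting $U$ Away From the Origin.** Let $\mathsf KG=\sum_{j=1}^R(E_jG)(\cdot-j)$. If $G$ is negligible on $(-\infty,b)$, then $\mathsf KG$ is negligible on $(-\infty,b+1)$. Hence $\sum_{l=0}^{R-1}(-\mathsf K)^lG_2$ is negligible on $(-\infty,1)$. Its Taylor polynomial of degree $r-1$ at $0$ is therefore negligible on $\mathbb R$. Subtract this polynomial, and call the result $G_3$.

The function $G_3$ is admissible, is $O(y^r)$ at $0$, and is negligible on $(-\infty,1)$. By telescoping, $(1+\mathsf K)G_3-G_2$ is negligible on $(-\infty,R+1)$. On $(0,R)$ we also have

$$UG_3-(1+\mathsf K)G_3=-\sum_{j=1}^R\big(\mathbf 1_{(-\infty,0]}E_jG_3\big)(\cdot-j),$$

and the right side involves $G_3$ only on $[-R,0]$. Consequently,

$$\|UG_3-G_2\|_{W^{r,p}(0,R)}=O(n^{-a})\qquad\text{for every }a. \tag{15}$$

**Step 4 – Truncation.** The function $G=G_1+G_3$ is admissible and is $O(y^r)$ at $0$. Let $P$ be its Taylor polynomial of degree $C_1n$. For a sufficiently large integer $C_1$, Cauchy's estimates on $|z|=2R+2$ give $|G-P|\le2^{-n}$ on $|z|\le R+1$. Hence $\|U(G-P)\|_{W^{r,p}(0,R)}\lesssim2^{-n}$.

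By Section 2.1, $\sigma=UP$ belongs to $\mathcal A_{r,C_1n}$. Combining the last bound with (14) and (15) gives

$$\|\sigma-G_0\|_{W^{k,p}(0,R)}\lesssim n^{k-s}\qquad(k=0,r).$$

By (3) and (12), $\|f-\sigma\|_{B^\alpha_{p,q}(0,R)}\lesssim n^{\alpha-s}$. Taking $n=\lfloor I/C_1\rfloor$ proves the theorem. ∎
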